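# Locating Statistical Dark Matter: Gaussian synergy cannot dominate without a frustrated triangle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The O-information measures whether redundancy or synergy dominates a multivariate system. Synergy typically dominates in large random systems, but never in tree-structured models. Here we ask what must be added to a tree before synergy can dominate, and we answer the question completely for Gaussian systems. We prove that the O-information of every non-degenerate Gaussian lies between two explicit weighted sums over triangles, one of partial correlations and one of correlations. A signed interaction graph therefore admits a synergy-dominated Gaussian if and only if it contains a frustrated triangle. Longer frustrated cycles never suffice, at any coupling strength. For discrete variables, we rule out synergy-dominance on all bipartite graphs, and bound it on all triangle-free graphs when the variables are binary and have small conditional activation probabilities. The general discrete triangle-free case remains open.

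## Introduction

Groups of variables can share information redundantly, with the same content available in many places, or synergistically, with content that appears only when several variables are read together. The O-information Ω weighs these two modes against each other and is negative when synergy prevails [1]. It is now widely used in the analysis of brain activity [2] and psychometric data [3], often through a Gaussian model.

Liardi *et al.* [4] recently showed that the mean O-information of Dirichlet and Wishart ensembles diverges to −∞ with system size. Extending Ref. [5], they also proved that every tree-structured model has Ω ≥ 0. They called synergy the dark matter of statistics, since it is abundant but missed by common models. Their two results concern opposite extremes, with all interactions present in one and no cycles in the other. This raises the question of which interaction graphs allow synergy to dominate.

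Earlier work points to frustration, which produces synergy in systems of three spins [6] and has a counterpart for three Gaussian variables [7]. For larger Gaussian systems, Caprioglio, Mediano and Berthouze [8] expanded Ω over closed walks, an approach since extended to other measures [9]. They proved that antibalanced correlations give synergy when the expansion converges. They also conjectured that synergy requires frustrated couplings in symmetric linear dynamics, and proved this for three variables and for weak coupling. Their proofs for larger systems constrain the signs of cycles of every length and do not reach strong coupling.

In this work, we show that for Gaussian systems the question is decided by triangles alone. We obtain a two-sided bound on Ω that holds at every size and coupling strength. It classifies the graphs that admit synergy-dominance and proves a stronger form of the conjecture of Ref. [8]. It also has Rosenfeld's theorem on almost orthogonal vectors [10] as a singular limit. We then extend the tree theorem to two broad classes of discrete models. All proofs are given in *Methods* and the Appendix.

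## Results

### Triangles bound the O-information of every Gaussian system

Let $\mathbf X=(X_1,\dots,X_n)$, and let $\mathbf X_{-i}$ omit $X_i$. The total correlation is $\mathrm{TC}=\sum_iH(X_i)-H(\mathbf X)$, and the dual total correlation is $\mathrm{DTC}=H(\mathbf X)-\sum_iH(X_i|\mathbf X_{-i})$. Their difference is

$$\Omega(\mathbf X)=\sum_{i=1}^n\big[H(X_i)+H(X_i|\mathbf X_{-i})\big]-2H(\mathbf X).\tag{1}$$

Logarithms are natural. We call a system synergy-dominated if $\Omega<0$ and redundancy-dominated if $\Omega\ge0$.

Suppose that $\mathbf X$ is Gaussian, with positive definite covariance $\Sigma$ and precision $K=\Sigma^{-1}$. Its correlations, partial correlations and multiple correlations are

$$\rho_{ij}=\frac{\Sigma_{ij}}{\sqrt{\Sigma_{ii}\Sigma_{jj}}},\qquad \pi_{ij}=-\frac{K_{ij}}{\sqrt{K_{ii}K_{jj}}},\qquad s_i=\sqrt{1-\frac1{\Sigma_{ii}K_{ii}}}.$$

Thus $s_i^2$ is the fraction of the variance of $X_i$ explained by the other variables. Let $\Pi$ be the matrix with off-diagonal entries $\pi_{ij}$ and zero diagonal. Give each triple the weight

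$$w_{ijk}=g(s_i)+g(s_j)+g(s_k),\qquad g(s)=\frac{\operatorname{artanh}s-s}{s^3}=\frac13+\frac{s^2}5+\frac{s^4}7+\cdots.\tag{2}$$

Our main result is that *every Gaussian system with positive definite covariance satisfies*

$$\boxed{\;\sum_{i<j<k}w_{ijk}\,\pi_{ij}\pi_{jk}\pi_{ki}\;\le\;\Omega(\mathbf X)\;\le\;\sum_{i<j<k}w_{ijk}\,\rho_{ij}\rho_{jk}\rho_{ki}\;}\tag{3}$$

*Both inequalities are strict unless $\Pi^2$ is diagonal, in which case all three quantities vanish.*

At weak coupling $w_{ijk}\to1$, and both sides reduce to the cubic term found in Ref. [8]. At strong coupling the series of Ref. [8] may diverge, while Eq. (3) remains valid. The weights are forced: *$g$ is the only continuous function on $[0,1)$ for which either inequality holds for all Gaussians.*

### Gaussian synergy-dominance requires a frustrated triangle

The interaction graph of a Gaussian joins $i$ and $j$ when $\pi_{ij}\ne0$, and gives the edge the sign of $\pi_{ij}$. A cycle is *frustrated* if the product of its signs is negative. Since the weights in Eq. (3) are positive, we obtain a complete classification.

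*A signed graph is the interaction graph of some synergy-dominated Gaussian if and only if it contains a frustrated triangle.*

In particular, every Gaussian model on a triangle-free graph is redundancy-dominated, and this remains true when each node carries a Gaussian vector. For scalar nodes on such a graph, $\Omega=0$ holds exactly when all non-adjacent pairs are uncorrelated. One example is the frustrated square with partial correlations $(a,a,a,-a)$, which has $\Pi^2=2a^2I$. Its O-information is zero throughout the admissible range $|a|<1/\sqrt2$.

The obstruction also acts node by node. If $\mathcal F$ is the set of nodes that lie on a frustrated triangle, then

$$\Omega(\mathbf X)\ge-\sum_{i\in\mathcal F}I(X_i;\mathbf X_{-i}).\tag{4}$$

These results remove the weak-coupling assumptions of Ref. [8] and relax its sign conditions. Consider the Ornstein–Uhlenbeck process $d\mathbf X=-(I-B)\mathbf X\,dt+d\mathbf W$, with $B$ symmetric, $I-B$ positive definite and $\mathbf W$ a standard Wiener process. Its stationary precision is $2(I-B)$, so $\pi_{ij}$ has the sign of $B_{ij}$. Hence *$\Omega<0$ requires distinct $i,j,k$ with $B_{ij}B_{jk}B_{ki}<0$.* Likewise, *a Gaussian with $\rho_{ij}\rho_{jk}\rho_{ki}\le0$ for all triples has $\Omega\le0$*, and the inequality is strict if one of these products is negative.

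Ref. [8] also observed in empirical data that $\sum_{i<j<k}\rho_{ij}\rho_{jk}\rho_{ki}<0$ was always accompanied by $\Omega<0$. Equation (3) proves this rule for Gaussians whose $s_i$ are all equal, and proves its weighted version for all Gaussians. The unweighted rule can fail. Take seventeen independent equicorrelated triples, sixteen with $\rho=-2/5$ and one with $\rho=1-\varepsilon$. The sum is negative, but $\Omega\to+\infty$ as $\varepsilon\to0$.

### Two classes of discrete networks inherit the obstruction

We now consider Markov networks with finite alphabets and positive factors,

$$p(\mathbf x)\propto\prod_i\psi_i(x_i)\prod_{ij\in E(G)}\psi_{ij}(x_i,x_j).\tag{5}$$

When $G$ is triangle-free, the Hammersley–Clifford theorem [11] says that these are all the strictly positive distributions that are Markov with respect to $G$.

*If $G$ is bipartite with parts $A$ and $B$, then*

$$\Omega(\mathbf X)=\mathrm{TC}(\mathbf X_A)+\mathrm{TC}(\mathbf X_B)\ge0.\tag{6}$$

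The proof needs only that each variable is independent of the rest given its neighbours. The identity therefore contains the tree theorem of Ref. [4] and its formulas for Markov chains and Naive Bayes models. It also covers spin glasses on square and cubic grids, and the joint law of all units in a restricted or deep Boltzmann machine.

For arbitrary triangle-free graphs we obtain a bound under sparse activity. *Let $G$ be triangle-free, let $X_i\in\{0,1\}$, and suppose that $p(X_i=1|\mathbf x_{-i})\le\theta<1$ for every $i$ and every $\mathbf x_{-i}$. Then*

$$\mathrm{TC}(\mathbf X)\ge(1-\theta)^2\,\mathrm{DTC}(\mathbf X),\qquad\text{and so}\qquad\Omega(\mathbf X)\ge-2\theta\,\mathrm{DTC}(\mathbf X).\tag{7}$$

The bound does not depend on the size or the degrees of the graph, and it allows arbitrarily strong inhibition. When triangles are permitted, $\mathrm{DTC}/\mathrm{TC}$ is unbounded for every fixed $\theta>0$.

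## Discussion

> *A threefold cord is not quickly broken.*
>
> Ecclesiastes 4:12

Synergy needs at least three variables. For it to dominate a Gaussian system, some three variables must also interact directly, pair by pair, with incompatible signs.

### Synergy and the choice of model

The limitation that Liardi *et al.* found in trees is shared by much richer models. Any Gaussian fit on a triangle-free graph returns $\Omega\ge0$, although such a graph can have $\lfloor n^2/4\rfloor$ edges. By comparison, the Wishart ensemble of Ref. [4] has a mean O-information asymptotic to $-\tfrac12n\log n$. A fitted model can thus retain half of all possible interactions and still be unable to reproduce the sign of Ω.

The result also has a geometric meaning. For a positive definite matrix $K$ whose graph is triangle-free, it states that

$$(\det K)^2\ge\prod_i\frac{K_{ii}}{(K^{-1})_{ii}}.\tag{8}$$

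Take $n$ unit vectors in $\mathbb R^d$ such that any three include an orthogonal pair, and let $K$ be their Gram matrix plus $\varepsilon I$. The left side of Eq. (8) is $O(\varepsilon^{2(n-d)})$ and the right side is at least $\varepsilon^n$. Letting $\varepsilon\to0$ gives $n\le2d$, which is Rosenfeld's theorem [10].

### Limitations and future work

Our classification is complete only for Gaussians and for their invertible coordinatewise transforms, which leave Ω unchanged. We conjecture that $\Omega\ge0$ for every model of the form (5) on a triangle-free graph, but we have not proved this.

Two facts constrain a possible proof. First, the Appendix shows that Shannon inequalities and the conditional independences of the graph do not suffice, even in the Gaussian case. Second, dependence on neighbours alone cannot replace the factorisation (5), as the codes of Cameron, Dang and Riis [12] show. The triangle-free Clebsch graph has 16 vertices and an adjacency eigenvalue 1 of multiplicity 10. Hence at least $2^{10}$ binary configurations have every bit equal to the parity of its neighbours. The uniform law on these has $\Omega\le16-20=-4$ bits.

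The relevant graph is always that of the variables entering Ω. Marginalising hidden units can create triangles, so the visible layer of a Boltzmann machine may be synergy-dominated. Finally, $\Omega\ge0$ describes a balance and does not mean that synergy is absent.

### Conclusion

The O-information of a Gaussian system is confined between two sums over its triangles at every coupling strength. The Gaussian models that can be dominated by synergy are therefore exactly those whose interaction graph contains a frustrated triangle.

## Methods

### The triangle bounds in Gaussian systems

We write Ω as a sum of spectral integrals, one for each node, and bound each integrand by a function whose integral is known. Reading triangles from the third spectral moment is the idea behind Rosenfeld's theorem [10]. Bounding spectral integrals by touching minorants is classical in quadrature theory [13].

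**Spectral form.** Inserting Gaussian entropies into Eq. (1) gives

$$\Omega=\frac12\sum_i\log\Sigma_{ii}-\frac12\sum_i\log K_{ii}+\log\det K.\tag{9}$$

Rescaling the variables by positive constants changes no quantity in Eq. (3), so we may take $K=I-\Pi$. Every eigenvalue $\lambda_a$ of $\Pi$ is then less than 1.

Let $u_a$ be corresponding orthonormal eigenvectors, and define the probability measure $\mu_i=\sum_au_a(i)^2\delta_{\lambda_a}$. It satisfies $\int f\,d\mu_i=f(\Pi)_{ii}$. Hence

$$\int\lambda\,d\mu_i=0,\qquad\int\lambda^3\,d\mu_i=2T_i,\qquad\int\frac{d\mu_i}{1-\lambda}=\Sigma_{ii}=\frac1{1-s_i^2},\tag{10}$$

where $T_i=\sum_{j<k;\;j,k\ne i}\pi_{ij}\pi_{jk}\pi_{ki}$. Since $\log\det K=\operatorname{tr}\log K$, we have

$$\Omega=\sum_i\omega_i,\qquad\omega_i=\int\log(1-\lambda)\,d\mu_i-\frac12\log(1-s_i^2).\tag{11}$$

**A scalar inequality.** Fix $s\in[0,1)$ and write $g=g(s)$. For $\lambda<1$, define

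$$r_s(\lambda)=\log(1-\lambda)-\frac12\log(1-s^2)+\frac12\left(\frac{1-s^2}{1-\lambda}-1\right)+\frac{1+3gs^2}2\,\lambda-\frac g2\,\lambda^3.$$

We claim that $r_s(\lambda)\ge0$, with equality only at $\lambda=\pm s$. Direct substitution and differentiation give

$$r_s(\pm s)=\mp\big(\operatorname{artanh}s-s-gs^3\big)=0,$$

$$r_s'(\lambda)=\frac{\lambda^2-s^2}2\left[\frac1{(1-\lambda)^2}-3g\right].$$

Suppose that $s>0$. By Rolle's theorem, $r_s'$ vanishes at some $\lambda_0\in(-s,s)$, which must be a zero of the square bracket. The bracket is strictly increasing on $(-\infty,1)$. Therefore $r_s'$ has signs $-,+,-,+$ on the four intervals separated by $-s$, $\lambda_0$ and $s$. This proves the claim for $s>0$. If $s=0$, then $3g=1$ and $r_0'$ has the sign of $\lambda$, which proves it in that case too.

**The lower bound.** Integrating $r_{s_i}$ against $\mu_i$ and using Eq. (10) gives

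$$\omega_i-g(s_i)\,T_i=\int r_{s_i}\,d\mu_i\ge0.\tag{12}$$

When we sum over $i$, each triple receives the coefficient $g(s_i)+g(s_j)+g(s_k)$. This is the lower bound in Eq. (3).

**The upper bound.** Consider the dual Gaussian with covariance $K$, which realises the entropic conjugation of Ref. [14]. By Eq. (9), its O-information is $-\Omega$. Its multiple correlations are again $s_i$, and its partial correlations are $-\rho_{ij}$. The lower bound for the dual system is therefore the upper bound for $\mathbf X$.

**Equality.** By Eq. (12), the lower bound is attained exactly when each $\mu_i$ is supported on $\{\pm s_i\}$. This means that $\Pi^2e_i=s_i^2e_i$ for every coordinate vector $e_i$, so $\Pi^2$ is diagonal.

Conversely, suppose that $\Pi^2e_i=c_i^2e_i$ for all $i$, with $c_i\ge0$. Then $\mu_i$ is supported on $\{\pm c_i\}$, and it is symmetric because its mean is zero. Equation (10) gives $c_i=s_i$ and $T_i=0$. The lower bound is thus attained and $\Omega=0$.

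In this case $D=I-\Pi^2$ is diagonal and commutes with $\Pi$, and $\Sigma=(I+\Pi)D^{-1}$. The correlation matrix is therefore $I+\Pi$, so $\rho_{ij}=\pi_{ij}$ and the upper bound is attained as well. The same argument for the dual system shows that equality in the upper bound forces equality in the lower one.

### Uniqueness of the weights

Fix $s\in(0,1)$ and a small rational $\delta$. Choose $n$ so that $(\frac12+\delta)n$ is an integer. Horn's theorem [15] provides a real symmetric matrix with any prescribed spectrum and any diagonal majorised by that spectrum. In particular, there is an orthogonal projection $P$ whose diagonal entries all equal $\frac12+\delta$.

Set $\Pi=2s\,[P-(\frac12+\delta)I]$. This matrix has zero diagonal, and $I-\Pi$ is positive definite for small $\delta$. Each $\mu_i$ has mass $\frac12\pm\delta$ at $\pm s-2s\delta$. Equations (10) and (11) give $s_i\to s$ as $\delta\to0$, and

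$$T_i=-2s^3\delta\,(1-4\delta^2),$$

$$\omega_i=\delta\log\frac{1-s+2s\delta}{1+s+2s\delta}+\frac12\log(1+4s\delta)=-2s^3\delta\,g(s)+O(\delta^2).$$

Suppose that the lower bound holds with a continuous function $\tilde g$ in place of $g$. All nodes contribute equally here, so $\omega_i\ge\tilde g(s_i)T_i$. Dividing by $|\delta|$ and letting $\delta\to0$ from each side gives $\tilde g(s)=g(s)$. Continuity covers $s=0$, and duality covers the upper bound.

### Classification of Gaussian interaction graphs

If no triangle is frustrated, the lower bound in Eq. (3) is non-negative, so $\Omega\ge0$.

Conversely, take a frustrated triangle. After flipping the signs of some variables, its three edges are negative. Give them partial correlation $-\frac12$ and make all other variables independent. Equation (9) gives $\Omega=\frac12\log\frac{27}{32}<0$. By continuity, Ω stays negative when the remaining edges receive small values of the prescribed signs.

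Next, let the graph be triangle-free. If $\Omega=0$, the lower bound is attained, so $\rho_{ij}=\pi_{ij}=0$ on non-adjacent pairs. If instead we assume that these correlations vanish, both sums in Eq. (3) are zero, and hence so is Ω.

To prove Eq. (4), note that Eq. (12) gives $\omega_i\ge0$ for $i\notin\mathcal F$. For every $i$, Jensen's inequality and Eq. (10) give $\int\log(1-\lambda)\,d\mu_i\ge\log(1-s_i^2)$. Therefore $\omega_i\ge\frac12\log(1-s_i^2)=-I(X_i;\mathbf X_{-i})$.

Finally, let each node $v$ of a triangle-free graph carry a vector, with precision blocks $K_{uv}=0$ for distinct non-adjacent nodes. Equation (9) then holds with determinants of diagonal blocks in place of diagonal entries. Replace $X_v$ by $O_vK_{vv}^{1/2}X_v$, where the orthogonal matrix $O_v$ diagonalises $K_{vv}^{1/2}\Sigma_{vv}K_{vv}^{1/2}$. This preserves Ω, and makes $K_{vv}=I$ and $\Sigma_{vv}$ diagonal. The O-information of the vectors now equals that of their scalar coordinates. The interaction graph of these coordinates has no edge within a node, so it is triangle-free and $\Omega\ge0$.

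### O-information in discrete Markov networks

#### Bipartite graphs

Expand $H(\mathbf X_A|\mathbf X_B)$ by the chain rule. The term for $i\in A$ is conditioned on a set containing all neighbours of $i$, so it equals $H(X_i|\mathbf X_{-i})$. The same holds with $A$ and $B$ exchanged. Thus

$$\sum_iH(X_i|\mathbf X_{-i})=H(\mathbf X_A|\mathbf X_B)+H(\mathbf X_B|\mathbf X_A)=2H(\mathbf X)-H(\mathbf X_A)-H(\mathbf X_B).$$

Substitution into Eq. (1) gives Eq. (6).

#### Triangle-free graphs with sparse activity

Write $p(\mathbf x)\propto\exp(\sum_ib_ix_i+\sum_{ij\in E(G)}J_{ij}x_ix_j)$ and $\gamma=1-\theta$. For any node $v$,

$$\mathrm{TC}(\mathbf X)=\mathrm{TC}(\mathbf X_{-v}|X_v)+\sum_{u\ne v}I(X_u;X_v),$$

$$\mathrm{DTC}(\mathbf X)=\mathrm{DTC}(\mathbf X_{-v}|X_v)+I(X_v;\mathbf X_{-v}).$$

Conditioning on a value of $X_v$ preserves the hypotheses, and the case $n=1$ is trivial. By induction, it suffices to prove that

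$$\sum_{u\in N}I(X_u;X_v)\ge\gamma^2\,I(X_v;\mathbf X_{-v}),\tag{13}$$

where $N$ is the neighbourhood of $v$.

Let $t=p(X_v=1)$, and let $p_0$ and $p_1$ be the laws of $\mathbf X_{-v}$ given $X_v=0$ and $X_v=1$. Put $m_u=p_0(X_u=1)$ and $q_u=p_1(X_u=1)$. We compare both sides of Eq. (13) with the non-negative function

$$\varphi(q,m)=q\log\frac qm-q+m=\max_z\,\big[zq-m(e^z-1)\big].$$

**The joint information.** We have $I(X_v;\mathbf X_{-v})=tD(p_1\|p_0)-D(p_{\mathbf X_{-v}}\|p_0)\le tD(p_1\|p_0)$, where

$$D(p_1\|p_0)=\sum_{u\in N}J_{uv}q_u-\log\mathbb E_{p_0}\exp\sum_{u\in N}J_{uv}X_u.$$

As in the occupancy method for the hard-core model [16], we condition on the variables $\mathbf X_W$ outside $N\cup\{v\}$. Since $G$ is triangle-free, $N$ contains no edge. Under $p_0$, the variables in $N$ are therefore conditionally independent, with means $a_u=a_u(\mathbf X_W)$. Jensen's inequality gives

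$$\log\mathbb E_{p_0}\exp\sum_{u\in N}J_{uv}X_u\ge\sum_{u\in N}\mathbb E_{p_0}\log\big(1-a_u+a_ue^{J_{uv}}\big).$$

Fix $u$ and $\mathbf X_W$. Let $a(z)=a_ue^z/(1-a_u+a_ue^z)$, which is the derivative of $\log(1-a_u+a_ue^z)$. The values $a(0)$ and $a(J_{uv})$ are the conditional activation probabilities of $u$ when $X_v=0$ and $X_v=1$, so both are at most $\theta$. Since $a$ is monotone, $(\log a)'=1-a\ge\gamma$ between $0$ and $J_{uv}$.

On this interval, it follows that $a(z)\ge a_ue^{\gamma z}$ for $z\ge0$ and $a(z)\le a_ue^{\gamma z}$ for $z\le0$. In either case, integration from $0$ to $J_{uv}$ gives

$$\log\big(1-a_u+a_ue^{J_{uv}}\big)\ge\frac{a_u}\gamma\big(e^{\gamma J_{uv}}-1\big).$$

Using $\mathbb E_{p_0}a_u=m_u$ and the variational formula for $\varphi$, we obtain

$$I(X_v;\mathbf X_{-v})\le\frac t\gamma\sum_{u\in N}\varphi(q_u,m_u).\tag{14}$$

**The pairwise informations.** Fix $u$, write $m=m_u$ and $M(q)=tq+(1-t)m$, and set

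$$F(q)=t\,\varphi\big(q,M(q)\big)+(1-t)\,\varphi\big(m,M(q)\big).$$

The information $I(X_u;X_v)$ equals $F(q_u)$ plus the analogous non-negative term for the state $X_u=0$. We have $F(m)=F'(m)=0$ and

$$F''(q)=\frac tq\left(1-\frac{tq}{M(q)}\right).$$

The ratio $tq/M(q)$ is monotone in $q$. It equals $t\le\theta$ at $q=m$, and it equals $p(X_v=1|X_u=1)\le\theta$ at $q=q_u$. Between these points, therefore, $F''(q)\ge\gamma t/q=\gamma t\,\partial_q^2\varphi(q,m)$. Integrating twice from $m$ gives

$$I(X_u;X_v)\ge\gamma t\,\varphi(q_u,m_u).$$

Together with Eq. (14), this proves Eq. (13) and hence Eq. (7).

**The complete graph.** Take $b_i=\log[\theta/(1-\theta)]$ and $J_{ij}=J<0$ for all pairs, so that the activity condition holds. As $J\to-\infty$, at most one unit is active. In this limit exactly one is active with probability $1-O(1/n)$, and

$$H(\mathbf X)=\log n+o(1),\qquad\sum_iH(X_i)=\log n+1+o(1),\qquad\sum_iH(X_i|\mathbf X_{-i})=O(1).$$

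Thus $\mathrm{TC}\to1$ while $\mathrm{DTC}=\log n+O(1)$. By continuity, $\mathrm{DTC}/\mathrm{TC}$ is also unbounded over models with finite $J$.

## References

[1] F. E. Rosas, P. A. M. Mediano, M. Gastpar and H. J. Jensen, Phys. Rev. E **100**, 032305 (2019).

[2] T. F. Varley, M. Pope, J. Faskowitz and O. Sporns, Commun. Biol. **6**, 451 (2023).

[3] D. Marinazzo *et al.*, Behav. Res. Methods **56**, 8057 (2024).

[4] A. Liardi, F. E. Rosas, D. Marinazzo, T. F. Varley, M. Gastpar and P. A. M. Mediano, arXiv:2610.03764 (2026).

[5] F. E. Rosas, P. A. M. Mediano and M. Gastpar, arXiv:2404.07140 (2024).

[6] H. Matsuda, Phys. Rev. E **62**, 3096 (2000).

[7] A. B. Barrett, Phys. Rev. E **91**, 052802 (2015).

[8] E. Caprioglio, P. A. M. Mediano and L. Berthouze, Phys. Rev. Lett. **136**, 127401 (2026); arXiv:2505.24686.

[9] G. Menesse, A. Roig, M. Neri, A. Liardi, P. A. M. Mediano, J. J. Torres and H. J. Jensen, arXiv:2612.30410 (2026).

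[10] M. Rosenfeld, in *Applied Geometry and Discrete Mathematics*, DIMACS Series Vol. 4 (AMS, 1991), pp. 489–492.

[11] S. L. Lauritzen, *Graphical Models* (Oxford University Press, 1996).

[12] P. J. Cameron, A. N. Dang and S. Riis, *Guessing games on triangle-free graphs*, Electron. J. Combin. **23** (2016).

[13] G. H. Golub and G. Meurant, *Matrices, Moments and Quadrature with Applications* (Princeton University Press, 2010).

[14] F. E. Rosas, A. J. Gutknecht, P. A. M. Mediano and M. Gastpar, Commun. Phys. **8**, 347 (2025).

[15] A. Horn, Amer. J. Math. **76**, 620 (1954).

[16] E. Davies, M. Jenssen, W. Perkins and B. Roberts, Proc. Amer. Math. Soc. **146**, 111 (2018).

[17] H. Ke and Q. Chen, arXiv:2612.28073 (2026).

[18] A. Lubotzky, R. Phillips and P. Sarnak, Combinatorica **8**, 261 (1988).

[19] S. Hoory, N. Linial and A. Wigderson, Bull. Amer. Math. Soc. **43**, 439 (2006).

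## Appendix: Shannon inequalities do not imply the triangle-free bound

The tree theorem of Ref. [4] and Eq. (6) follow from the submodularity of entropy and the conditional independences of the graph. These constraints are known not to characterise the entropies of Markov networks in general [17]. Here we show that they cannot yield $\Omega\ge0$ on triangle-free graphs. We construct a set function that satisfies all of them and has negative O-information. We do not claim that it is the entropy of any distribution.

For arbitrarily large $d$, there are arbitrarily large $d$-regular triangle-free graphs whose adjacency eigenvalues, apart from the largest, have modulus below $2\sqrt d$ [18]. By the expander mixing lemma [19], the number of edges between disjoint non-empty sets $A$ and $B$ then exceeds $d|A||B|/n-2\sqrt{d|A||B|}$. Any two disjoint sets of size at least $m=\lceil2n/\sqrt d\rceil$ are therefore joined by an edge. Choose such a graph, with vertex set $V$, so that $m\ge2$ and $n>6m$.

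Let $Z(C)$ be the set of vertices that are neither in $C$ nor adjacent to it. Then $|Z(C)|<m$ whenever $|C|\ge m$. Define

$$e(C)=|C|+|Z(C)|-3m,\qquad\eta(S)=\max\Big(\{0\}\cup\{e(C):C\subseteq S,\ |C|\ge m\}\Big).$$

The function $e$ is supermodular, because $Z(C\cup C')=Z(C)\cap Z(C')$ and $Z(C\cap C')\supseteq Z(C)\cup Z(C')$.

The function $\eta$ is non-negative and monotone. We claim that it is also supermodular, that is, $\eta(S)+\eta(S')\le\eta(S\cup S')+\eta(S\cap S')$. This is immediate if $\eta(S)$ or $\eta(S')$ vanishes. Otherwise, let $C$ and $C'$ attain the two maxima. If $|C\cap C'|\ge m$, the supermodularity of $e$ applies. If $|C\cap C'|<m$, then

$$e(C)+e(C')\le|C\cup C'|-3m\le\eta(S\cup S').$$

Now let $A$ and $B$ be disjoint sets with no edge between them. Suppose that $\eta(A\cup B)>0$ is attained at $C$, so that $|C|>2m$. One of $C\cap A$ and $C\cap B$, say the second, has fewer than $m$ elements. Then $|C\cap A|>m$, and $Z(C\cap A)$ contains the disjoint sets $Z(C)$ and $C\cap B$. Hence $e(C\cap A)\ge e(C)$. In all cases, therefore, $\eta(A\cup B)\le\eta(A)+\eta(B)$, and supermodularity gives equality.

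Set $h(S)=\eta(V)-\eta(V\setminus S)$. This function vanishes on the empty set and is monotone and submodular. For any partition $(A,S,B)$ of $V$ with no edge between $A$ and $B$,

$$I_h(A;B|S)=\eta(A\cup B)-\eta(A)-\eta(B)=0.$$

All other separation statements of the graph follow from these by submodularity. Finally, $\eta(V)=n-3m$, $\eta(\{v\})=0$ and $h(\{v\})\le1$. With $h$ in place of $H$, Eq. (1) gives

$$\Omega_h\le n-2(n-3m)=6m-n<0.$$
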